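# *Research Note*

Claude

*Autonomous unpublished manuscript*

## A Simpler Proof that Finding a Path is Harder than Finding a Tree

**Abstract**

Meek (2001) proved that learning an optimal path graphical model from data is NP-hard under the maximum likelihood score, the minimum description length score and a Bayesian score. I give a simpler proof. It uses binary variables, encodes each edge or non-edge of a graph with two cases, and settles all three scores with one convexity inequality.

## 1. Introduction

A standard way to learn a graphical model is to fix a class of structures and search it for the member that scores best on the data. Paths are a natural class when the aim is to put the variables in order, as in the mapping of genetic markers.

An optimal tree can be found in polynomial time (Edmonds, 1967; Chow & Liu, 1968; Heckerman, Geiger & Chickering, 1995). The problem is NP-hard for larger classes such as Bayesian networks (Chickering, 1996) and polytrees (Dasgupta, 1999). Meek (2001) showed that it is also NP-hard for the smaller class of paths, under the maximum likelihood (ML) score, the minimum description length (MDL) score and a Bayesian score. His reduction from the Hamiltonian path problem uses ternary variables and eight cases for each pair of vertices. It ends with two $3\times 3$ tables of counts, which the reader is asked to compare under each of the three scores.

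Meek's is the only proof of the full theorem that I know. Related problems have short hardness proofs when the input includes a graph of permitted edges (Hemmecke, Lindner & Studený, 2010) or freely chosen local scores (Grüttemeier & Komusiewicz, 2020), but those proofs do not construct a data set. Srebro (2001), in work on bounded tree-width, constructs binary data with prescribed likelihood weights. For weights on pairs of variables, his method pools blocks of pairwise independent vectors into $O(n^4)$ cases on $n$ variables.

In this note, I keep Meek's plan of adding a block of cases for each pair of vertices so that edges earn one local score and non-edges a lower one. I simplify both the data set and its analysis. Each block has two binary cases, and the whole data set has $n^2$ cases. The analysis needs one $2\times2$ table and no separate calculation for any score, because an edge moves counts from the small cells of the table to the large ones, and all three scores reward such a move.

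## 2. Scoring Graphical Models

Let $D$ be a data set of $N$ cases, each assigning a value to every one of the discrete variables $X_1,\ldots,X_n$. The score of a directed acyclic structure $S$, in which $X_i$ has parent set $pa(X_i)$, is

$$Score(S,D)=\sum_i LocalScore(X_i,pa(X_i)).$$

Consider a variable $X$ with parent set $Y$. Write $\#(X)$ and $\#(Y)$ for their numbers of possible assignments, with $\#(\emptyset)=1$. Let $N(x,y)$ count the cases with $X=x$ and $Y=y$, and let $N(y)=\sum_x N(x,y)$. The three local scores are

$$LocalScore_{ML}(X,Y)=\sum_{x,y}N(x,y)\log N(x,y)-\sum_y N(y)\log N(y), \tag{1}$$

$$LocalScore_{MDL}(X,Y)=LocalScore_{ML}(X,Y)-\frac{\#(Y)\,(\#(X)-1)\log N}{2}, \tag{2}$$

$$LocalScore_{Bayes}(X,Y)=\sum_{x,y}\log N(x,y)!+\sum_y\log\frac{(\#(X)-1)!}{(\#(X)-1+N(y))!}. \tag{3}$$

Logarithms are natural and $0\log 0=0$. Equation 1 is the maximized log likelihood, which is $-N$ times the empirical conditional entropy of $X$ given $Y$. (The minus sign is missing from Meek's printed formula.) Equation 3 is the score of Cooper and Herskovits (1992), the Bayesian score in Meek's theorem.

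Each of the three has the form

$$LocalScore(X,Y)=\sum_{x,y}f(N(x,y))+c, \tag{4}$$

where $f(m)$ is $m\log m$ or $\log m!$, and $c$ depends only on $\#(X)$, $\#(Y)$ and the counts $N(y)$. The increments $\Delta(m)=f(m+1)-f(m)$ are strictly increasing: $m\log m$ is strictly convex, and the increments of $\log m!$ are $\log(m+1)$. For integers $a\ge b\ge1$ we therefore have $\Delta(a)>\Delta(b-1)$, which is the familiar transfer inequality for convex functions,

$$f(a+1)+f(b-1)>f(a)+f(b). \tag{5}$$

## 3. NP-Hardness of the Optimal Path Problem

A structure is a *path* if the variables can be ordered so that the first has no parent and each later one has its predecessor as its only parent. (This is the class Meek intends, although his printed definition mentions only in-degrees.) The decision problem is the following.

> The optimal path (OP) problem: Given a data set $D$ and a threshold $k$, does some path $S$ satisfy $Score(S,D)\ge k$?

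**Theorem 1** *For each of the ML, MDL and Bayesian scores, the OP problem is NP-hard, even when all variables are binary.*

The proof is a reduction from the following NP-complete problem (Garey & Johnson, 1979).

> The Hamiltonian path (HP) problem: Given an undirected graph $G$, can its vertices be ordered so that every two consecutive vertices are adjacent?

Let $G$ have vertices $X_1,\ldots,X_n$, where we may assume $n\ge3$, and treat each vertex as a binary variable. Start the data set with $n$ cases in which every variable is 1. Then, for each pair $i<j$, add two cases in which $(X_i,X_j)$ takes the values below and all other variables are 0.

| | first case | second case |
|---|:---:|:---:|
| $X_i$ and $X_j$ adjacent | $(1,1)$ | $(0,0)$ |
| $X_i$ and $X_j$ not adjacent | $(1,0)$ | $(0,1)$ |

This gives $n^2$ cases. Each variable is 1 in exactly $2n-1$ of them, namely the $n$ initial cases and one case for each pair containing it. Two distinct variables $X_i$ and $X_j$ are both 1 in exactly $n+t$ cases, where $t=1$ if they are adjacent and $t=0$ otherwise. By subtraction, their table of counts is

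$$
\begin{array}{c|cc}
 & X_i=0 & X_i=1\\ \hline
X_j=0 & (n-1)(n-2)+t & n-1-t\\
X_j=1 & n-1-t & n+t
\end{array}
$$

All variables have the same marginal counts. Hence $LocalScore(X_i,\emptyset)$ has the same value $\gamma$ for every $i$, and the term $c$ in $LocalScore(X_i,\{X_j\})$ does not depend on $i$, $j$ or $t$. Let $\alpha$ and $\beta$ be the local scores that the table gives for $t=0$ and $t=1$, respectively.

When $t=0$, each diagonal count is at least the off-diagonal count $n-1$. Passing to $t=1$ moves one unit in each row from the off-diagonal cell to the diagonal cell. Applying (5) to each row gives $\beta>\alpha$.

Set $k=\gamma+(n-1)\beta$. A path in which exactly $\ell$ consecutive pairs are non-adjacent in $G$ has score $k-\ell(\beta-\alpha)$. Thus some path scores at least $k$ if and only if $G$ has a Hamiltonian path. The data set and threshold are constructed in polynomial time, which proves the theorem. ∎

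*Remark on writing down the threshold.* By Equations 1–3, $e^k$ is a rational number computable in time polynomial in $n$, so $k$ has a short exact description. If the threshold must itself be rational, any rational in $[k-1/n,\,k]$ will do, and one can be computed in polynomial time. This is because

$$\beta-\alpha>\Delta(n)-\Delta(n-2)\ge\log\frac{n+1}{n-1}>\frac1n .$$

The middle step is an equality for $f(m)=\log m!$. For $f(m)=m\log m$ it holds because $\Delta(m)-\log(m+1)=m\log(1+1/m)$ increases with $m$.

## 4. Conclusion

The proof shows that two values per variable are enough to make learning a path hard. The same data set works if every variable is declared to have any fixed number $r\ge2$ of values, since the unused values add the same empty cells to every table. In particular, it covers Meek's ternary setting.

The comparison of edges with non-edges used only (4) and (5), so it applies to other scores as well. For example, consider the BDe score with a uniform prior distribution and fixed equivalent sample size $s>0$ (Heckerman et al., 1995). For a binary variable with one binary parent it has the form (4) with $f(m)=\log\Gamma(m+s/4)$, whose increments $\log(m+s/4)$ are strictly increasing. Finding an optimal path is therefore NP-hard for this score too, an extension of the kind that Meek states without proof.
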